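# The Price of Distributional Robustness in Structure Learning for Discrete Pairwise Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples are needed to recover the graph of a pairwise Markov network with $n$ variables and $k$ states when the data are drawn i.i.d. from an unknown distribution near the network. We assume bounded width, and that every edge has mean absolute weight at least $\eta$, where $\eta$ is below a constant. Under Huber, total variation or Wasserstein ambiguity of radius $\varepsilon$ at most a small multiple of $\eta$, we show that the minimax sample complexity is
$$\frac{k\sqrt{\ln n}+\ln n}{\eta^2}+\frac{k^2\varepsilon}{\eta^2}+\frac{k^2\varepsilon^2}{\eta^4},$$
up to factors that depend on the width and polylogarithmically on $k$. The same holds under Kullback–Leibler ambiguity of radius at most a small multiple of $\eta^2$. Robustness is thus free for very small radii, while a constant radius raises the dependence on $k$ from linear to nearly quadratic. Our estimator for arbitrary degrees is not computationally efficient. For degree at most $d$, we give an algorithm with running time $n^{d+2}$ times a polynomial in the sample size. It attains the same bound with first term $k\ln(nk)/\eta^2$ and constants that also depend on $d$.

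## 1 INTRODUCTION

The graph of a Markov random field (MRF) records which variables interact directly. Most guarantees for learning this graph require exact samples from the model. Real data are only close to such samples, and it is natural to ask how much more data the discrepancy costs.

Li et al. (2022) approached this question for general alphabets through distributionally robust optimization. They fit node-wise logistic regressions against Wasserstein and Kullback–Leibler (KL) ambiguity sets. At fixed width they obtain sample complexity of order $k^4\ln(nk)/\eta_\infty^4$, where $\eta_\infty$ bounds the largest weight of each edge from below. This matches the non-robust bound of Wu et al. (2019) and suggests that robustness is nearly free. However, their guarantee is for uncorrupted data, their radius shrinks with the sample size, and no matching lower bound is given.

We determine the cost, up to logarithmic factors, when the data really come from an adversarial member of the ambiguity set. We measure an edge by its mean absolute weight $\eta$. This equals $\eta_\infty$ for the $\pm\theta$ matrices in the experiments of Li et al., and it can be much smaller for sparse matrices. It is a natural scale for robustness, because recovery becomes impossible at contamination rate of order $\eta$.

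The difficulty is that the optimal sample size can be far below the $k^2$ parameters of a single edge. The influence of the other variables must then be removed without estimating their weight matrices. We remove it by reweighting the sample. The remaining bias splits into a sampling part that is small in $L^2$ and a contamination part that is small in $L^1$, and we apply a test that tolerates both.

**Contribution.** All results assume bounded width, mean absolute edge weight at least $\eta$, and i.i.d. data.

1. We prove the upper bound in the abstract for graphs of arbitrary degree, with constants singly exponential in the width (Theorem 1).
2. For every fixed degree we attain it in polynomial time, losing a logarithmic factor in the first term only. This algorithm also tolerates independent failures of individual entries (Theorem 2).
3. We prove a lower bound that matches up to polylogarithmic factors in $k$, already for Huber contamination (Theorem 3).

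### 1.1 Related Work

For clean data, efficient structure learning was developed by Bresler (2015), Vuffray et al. (2016), Klivans and Meka (2017) and Wu et al. (2019). The last paper also observes that an edge supported on four entries requires $\Omega(k^2)$ samples. Robust guarantees exist for binary models (Lindgren et al., 2019; Goel et al., 2019; Prasad et al., 2020; Diakonikolas et al., 2021) and for trees over larger alphabets (Katiyar et al., 2021). We know of no earlier characterization of the joint dependence on alphabet size, edge strength and radius.

The closest result is in distribution testing. Extending Valiant and Valiant (2011), Canonne et al. (2022) studied how to distinguish distributions on $N$ points that are $\varepsilon$-close to uniform from those that are $\eta$-far. They showed that this takes $\sqrt N/\eta^2+N\varepsilon/\eta^2+N\varepsilon^2/\eta^4$ samples, up to a logarithm. The shape of our trade-off is theirs with $N=k^2$, and our lower bound adapts their moment-matching method (see also Wu and Yang, 2016). What we add is that the trade-off survives unknown interactions with $n-2$ further variables. This relies on the model assumptions: unrestricted conditional independence testing on $[k]^3$ needs $\Omega(k^{7/4})$ clean samples (Canonne et al., 2018).

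Our methods borrow several ideas:

- Minimax balancing weights come from causal inference (Kallus, 2020; Hirshberg and Wager, 2021).
- Product-form weights are related to interaction screening (Vuffray et al., 2016).
- Lemma 1 is a counting lemma in the spirit of weak regularity (Frieze and Kannan, 1999).
- Stability and convergence of exact multimarginal Sinkhorn scaling are due to Carlier and Laborde (2020) and Carlier (2022). We reprove the forms we need.
- Estimating increments on fresh batches is a variance-reduction device (Nguyen et al., 2017).
- Our test statistic is a variant of the empirical total variation statistic (Diakonikolas et al., 2018).

## 2 PRELIMINARIES

### 2.1 Notations

Let $[n]=\{1,\dots,n\}$. On $[k]^r$, the symbol $\int$ denotes the uniform average. Densities, inner products and norms $\|\cdot\|_p$ are taken with respect to it. For a $k\times k$ matrix $E$, let $\|E\|_{\rm op}$ be its spectral norm divided by $k$, so that $\|E\|_{\rm op}\le\|E\|_2$. The unit balls of these norms are $\mathbb B_p$ and $\mathbb B_{\rm op}$.

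Products and quotients of functions, including matrices, are entrywise. Sums of sets are Minkowski sums. A function $\pi(b)$ is identified with the matrix $(a,b)\mapsto\pi(b)$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Pairwise Markov Networks over General Alphabet

**Definition 1.** Let $n,k\ge2$. A pairwise Markov network is a distribution on $[k]^n$ of the form
$$P(x)\propto\exp\Big(\sum_{i<j}W^{ij}(x_i,x_j)+\sum_i\theta_i(x_i)\Big),\qquad W^{ji}=(W^{ij})^\top .$$
Without loss of generality, the rows and columns of each $W^{ij}$ sum to zero. The edges are the pairs with $W^{ij}\ne0$, and $N(i)$ is the neighborhood of $i$.

**Assumption 1.** The width is at most $\lambda$: for all $i$ and $a$, $\sum_{j\ne i}\max_b|W^{ij}(a,b)|+|\theta_i(a)|\le\lambda$.

**Assumption 2.** Every edge satisfies $\|W^{ij}\|_1=k^{-2}\sum_{a,b}|W^{ij}(a,b)|\ge\eta$, where $0<\eta\le1$.

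### 2.3 Ambiguity Sets

The learner receives i.i.d. samples from an unknown distribution $Q$ and must output the graph of $P$. It knows $\lambda$, $\eta$ and the radius $\varepsilon$. We consider four constraints on $Q$.

- **Huber:** $Q=(1-\zeta)P+\zeta P_e$ with $\zeta\le\varepsilon$ and $P_e$ arbitrary.
- **Total variation:** $\mathrm{TV}(P,Q)\le\varepsilon$.
- **Wasserstein:** $W_1(P,Q)\le\varepsilon$, where the cost is the number of changed coordinates.
- **KL:** $D_{\rm KL}(P\|Q)\le\varepsilon$, that is, the model lies in a KL ball around the data distribution.

One definition covers all four.

**Definition 2.** $Q$ is an *$(\varepsilon,\chi)$-perturbation* of $P$ if some distribution $P'$ satisfies
$$\mathrm{TV}(Q,P')\le\varepsilon,\qquad \tfrac12\le \frac{dP'}{dP}\le2,\qquad \mathbb E_P\Big(\frac{dP'}{dP}-1\Big)^2\le\chi^2 .$$

The first three constraints give $(\varepsilon,0)$-perturbations. For small $\varepsilon$, the KL constraint gives a $(C\varepsilon,C\sqrt\varepsilon)$-perturbation, as shown in the proof of Corollary 1. The next fact is immediate from the definitions.

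**Fact 1.** Let $B=4e^{2\lambda}$. Under $P$ or $P'$, the density of one variable given any set of others lies in $[1/B,B]$.

## 3 ROBUST STRUCTURE LEARNING BY BALANCING

We give two ways to reweight the data, followed by a test for the reweighted data. Proofs are in the supplementary material.

Let $\rho\in(0,1)$ be the target failure probability. Each procedure uses $O(m)$ samples in disjoint batches. Put
$$L=\ln\frac{nk}{\rho},\qquad \bar\varepsilon=\varepsilon+\frac Lm,\qquad \chi+\sqrt{\frac{k\sqrt L+L}{m}}\le\delta\le1,$$
and define the error sets
$$\mathcal S=\delta\mathbb B_2+\bar\varepsilon\mathbb B_1,\qquad \mathcal O=\delta\mathbb B_{\rm op}+\bar\varepsilon\mathbb B_1 .$$
We use $\mathcal S$ for functions of any number of variables. It is *solid*: if $v\in\mathcal S$ and $|u|\le|v|$ pointwise, then $u\in\mathcal S$. For matrices, $\mathcal S\subseteq\mathcal O$.

"With high probability" (w.h.p.) means with probability at least $1-e^{-DL}$. The constant $D$ can be fixed as large as needed by enlarging the other constants.

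### 3.1 Minimax Balancing

Take the smallest admissible $\delta$ and fix $i\ne j$. Write sample $t$ as $(x_t,y_t)$ with $x_t=(a_t,z_t)$. Here $a_t$ is coordinate $i$, $y_t$ is coordinate $j$, and $z_t$ collects the other coordinates.

Let $\mathcal H$ consist of the functions $h(x)=h_0+\sum_{l\ne j}h_l(x_l)$ with $|h_0|+\sum_l\|h_l\|_\infty\le\lambda$, and let
$$\mathcal G=\{e^h/F:\ h\in\mathcal H,\ F\in\operatorname{conv}(e^{\mathcal H})\}.$$
This class contains the constant $1$. For each $b$, it also contains the conditional density $x\mapsto p(b\mid x)$ of coordinate $j$ under $P$.

The *imbalance* of weights $w$ against $g\in\mathcal G$ is the function
$$D_g^w(a)=\frac1m\sum_{t=1}^m\big(k\mathbf 1\{a_t=a\}w_t-1\big)\,g(a,z_t).$$
Without looking at the $y_t$, we solve
$$\min\big\{u\ge0:\ w\in[0,B]^m,\ \ D^w_1\le1,\ \ D_g^w\in u\mathcal S\ \text{ for all }g\in\mathcal G\big\}.\tag{1}$$
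Let $p'$ denote densities under $P'$. The reweighted table has ideal mean
$$q(a,b)=\frac km\sum_t\mathbf 1\{a_t=a\}\,w_t\,p'(b\mid x_t),$$
and the constraint $D_1^w\le1$ gives $q\le2B$. Let $\hat\pi$ be the empirical density of coordinate $j$ in a second batch, clipped to $[1/B,B]$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $Q$ be an $(\varepsilon,\chi)$-perturbation of $P$. With $C=e^{O(1+\lambda)}$, the following hold w.h.p.*

*(i) If $\{i,j\}$ is not an edge, then $q-\hat\pi\in C\mathcal S$.*

*(ii) If it is an edge, then $\|q-\hat\pi\|_1\ge\eta/C-C(\delta+\bar\varepsilon)$.*

### 3.2 A Tractable Formulation for Bounded Degree

We do not know how to search over $\mathcal G$ efficiently. For bounded degree, it suffices to balance pairwise marginals in operator norm, provided that the weights have product form.

Take $\delta=\chi+\sqrt{2kL/m}$. Fix a node $i$ and a set $A\not\ni i$ of at most $d$ nodes. For a weight function $w(x_i,x_A)$, let $q_j$ be the marginal density of the measure $wP$ on coordinates $(i,j)$.

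**Proposition 2.** *Let Assumptions 1 and 2 hold, and let the degree be at most $d$. Suppose that every marginal of $Q$ on at most $d+2$ coordinates is an $(\varepsilon,\chi)$-perturbation of the corresponding marginal of $P$. There is $C=C(\lambda,d)$ such that, in time polynomial in $m$, one can compute $w$ and, for each $j\notin A\cup\{i\}$, a function $\hat\pi_j$, with the following properties w.h.p. All these functions take values in $[1/C,C]$, and:*

*(i) If $N(i)\subseteq A$, then $q_j-\hat\pi_j\in C\mathcal S$ for every $j$.*

*(ii) Otherwise, $\|q_j-\hat\pi_j\|_1\ge\eta/C-C(\delta+\bar\varepsilon)$ for some $j$.*

The algorithm controls its errors only in $\mathcal O$, where they can have constant $L^2$ norm. The bias in (i) nevertheless lies in the much smaller set $C\mathcal S$.

### 3.3 Testing the Reweighted Table

For $\mu_0>0$, put $r=\lfloor\mu_0\rfloor$ and $f(\mu)=\mathbb E(\mathrm{Poi}(\mu)-r-1)_+$. Define
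$$\psi_{\mu_0}(N)=(N-r-1)_+-f(\mu_0)-f'(\mu_0)(N-\mu_0).$$
Given cell counts $N_{ab}$ and a scale $s$, our test rejects when
$$T=k^{-2}\sum_{a,b}\psi_{s\hat\pi(b)}(N_{ab})$$
exceeds a threshold.

**Proposition 3.** *For $K\ge2$ there is $\kappa=K^{-O(1)}$ with the following property. Let $\xi_1,\dots,\xi_m$ be independent elements of $[k]^2\cup\{\emptyset\}$, each taking any given cell with probability at most $\min\{1/2,K/k\}$. Let cell $(a,b)$ have expected count $sq(a,b)$, where $q\le K$ and $m/(Kk^2)\le s\le m/k^2$. Fix $\hat\pi$ with values in $[1/K,K]$, and assume*
$$\delta\le\kappa\eta,\qquad \bar\varepsilon\le\kappa\min\Big\{\eta,\ \frac{\eta^2m}{k^2},\ \frac{\eta^2\sqrt m}{k}\Big\}.\tag{2}$$
*Then, for a threshold depending only on $K,s,\eta$, the test w.h.p. accepts if $q-\hat\pi\in K\mathcal S$ and rejects if $\|q-\hat\pi\|_1\ge\eta/K$. This remains true if any $K\bar\varepsilon m$ of the $\xi_t$ are altered arbitrarily.*

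The two learners are as follows.

**Algorithm 1.** For each pair $i<j$, solve (1). Keep $(a_t,y_t)$ independently with probability $w_t/(2B)$, and test the resulting counts with $s=m/(2Bk^2)$. Declare an edge if the test rejects.

**Algorithm 2.** For each $i$ and each $A$ with $|A|\le d$, apply Proposition 2. On a fresh batch, keep each sample with probability $w/(2C)$. Test each table $(i,j)$, $j\notin A\cup\{i\}$, against $\hat\pi_j$ with $s=m/(2Ck^2)$. Output as the neighborhood of $i$ a smallest $A$ for which all tests accept.

## 4 THEORETICAL GUARANTEES

**Theorem 1.** *There is $C=e^{O(1+\lambda)}$ such that the following holds. Let $P$ satisfy Assumptions 1 and 2, and let $Q$ be an $(\varepsilon,\chi)$-perturbation of $P$ with $\varepsilon,\chi\le\eta/C$. Given*
$$m\ge C\Big(\frac{k\sqrt L+L}{\eta^2}+\frac{k^2\varepsilon}{\eta^2}+\frac{k^2\varepsilon^2}{\eta^4}\Big)$$
*i.i.d. samples from $Q$, Algorithm 1 returns the graph of $P$ with probability at least $1-\rho$.*

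The two terms that pay for contamination do not depend on $n$.

**Theorem 2.** *There is $C=C(\lambda,d)$ such that the following holds. Under the assumptions of Proposition 2, let $\varepsilon,\chi\le\eta/C$. Given*
$$m\ge C\Big(\frac{kL}{\eta^2}+\frac{k^2\varepsilon}{\eta^2}+\frac{k^2\varepsilon^2}{\eta^4}\Big)$$
*i.i.d. samples from $Q$, Algorithm 2 returns the graph of $P$ with probability at least $1-\rho$, in time $Cn^{d+2}\operatorname{poly}(m)$.*

Theorem 2 constrains only small marginals of $Q$. It therefore covers independent failure of each entry at rate $\zeta$, with $\varepsilon=(d+2)\zeta$, even if nearly every sample is corrupted somewhere.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for $\eta\le c\min\{\lambda,1\}$ and $\varepsilon\le\eta$. Suppose that a learner succeeds with probability $0.9$ for every network with at most one edge that satisfies Assumptions 1 and 2, and for every Huber contamination of radius $\varepsilon$. Then its sample size satisfies*
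$$m\ge c\Big(\frac{k\sqrt{\ln n}+\ln n}{\eta^2}+\frac{k^2\varepsilon}{\eta^2\ln k}+\frac{k^2\varepsilon^2}{\eta^4\ln^3k}\Big).$$
*It suffices to consider contaminations with $W_1(P,Q)\le2\varepsilon$.*

Let $m^*$ be the least sample size at which some learner succeeds with probability $0.9$ for all $P$ satisfying Assumptions 1 and 2 and all admissible $Q$. Put
$$\Xi=\frac{k\sqrt{\ln n}+\ln n}{\eta^2}+\frac{k^2\varepsilon}{\eta^2}+\frac{k^2\varepsilon^2}{\eta^4}.$$

**Corollary 1.** *For each $\lambda>0$ there are $c,C>0$ such that the following holds for $\eta\le c$. For Huber, total variation or Wasserstein ambiguity with $\varepsilon\le c\eta$, and for KL ambiguity with $\varepsilon\le c\eta^2$,*
$$\frac{c\,\Xi}{\ln^3k}\le m^*\le C\,\Xi\sqrt{\ln k}.$$
*Recovery is impossible if $\varepsilon\ge6\eta$ in the first three models, or if $\varepsilon\ge9\eta^2$ in the KL model.*

Within the admissible range, and ignoring logarithms, robustness is free exactly when $\varepsilon\lesssim\min\{1/k,\eta/\sqrt k\}$. For fixed $n$ and $\eta$, any fixed admissible $\varepsilon>0$ raises the sample complexity from $k^{1+o(1)}$ to $k^{2+o(1)}$.

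## 5 DISCUSSION AND CONCLUSION

At fixed width, robustly recovering the whole graph costs about as much as robustly testing one $k\times k$ table for uniformity. That cost can exceed the clean cost by a factor of nearly $k$.

Several questions remain open. The bounds differ by powers of $\ln k$. We do not know whether Theorem 1 can be attained in polynomial time for unbounded degree, and the constants in Theorem 2 are large and unoptimized. Our adversary chooses a distribution and does not edit a realized sample. Finally, Assumption 2 is stronger than a lower bound on the largest entry, so earlier clean-data bounds can be better for very sparse weight matrices.

# Supplementary Material

Besides the Chernoff, Hoeffding and bounded-differences inequalities, we use the following results. Here the $\sigma_t$ are independent uniform signs, $|\cdot|$ is the Euclidean norm, and $C$ is absolute.

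- **(T1)** For finite $V\subset\mathbb R^m$, $\mathbb E\max_{v\in V}\sum_t\sigma_tv_t\le\max_{v\in V}|v|\sqrt{2\ln\#V}$. For bounded $V$ and $M$-Lipschitz maps $\phi_t$, $\mathbb E\sup_v\sum_t\sigma_t\phi_t(v_t)\le M\,\mathbb E\sup_v\sum_t\sigma_tv_t$ (Shalev-Shwartz and Ben-David, 2014, Chapter 26).
- **(T2)** Let $Z$ be the supremum of the empirical means, over $m$ i.i.d. samples, of centered functions bounded by $M$ with variance at most $v$. Then $Z\le2\mathbb EZ+C\sqrt{vu/m}+CMu/m$ with probability at least $1-e^{-u}$ (Bousquet, 2002).
- **(T3)** Let $Y$ be a random $k\times k$ matrix of spectral norm at most $M$. Suppose that $\mathbb EYY^\top$ and $\mathbb EY^\top Y$, with ordinary matrix products, have spectral norm at most $v$. With probability at least $1-2ke^{-u}$, the mean of $m$ independent copies is within $C\sqrt{vu/m}+CMu/m$ of $\mathbb EY$ in spectral norm (Tropp, 2012).
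- **(T4)** If independent, possibly non-identical balls give bin counts $N_x$, then $\mathbb E\prod_x\phi_x(N_x)\le\prod_x\mathbb E\phi_x(N_x)$ for nonnegative $\phi_x$ that are all nondecreasing or all nonincreasing (Dubhashi and Ranjan, 1998).

## A OPTIMIZATION DETAILS

This section constructs the weights of Proposition 2. Constants depend only on $\lambda$ and $d$. A function is *moderate* if its values lie in $[1/C,C]$.

Add to the network an isolated uniform variable with index $0$, which the learner simulates, and include it in $A$. Let $U\supseteq A\cup N(i)$, with $i\notin U$ and $|U|\le2d+2$. The density of coordinates $i$ and $U$ is
$$\nu(z)\prod_{l\in U}F_l(a,z_l),\qquad F_0=e^{\theta_i(a)},\quad F_l=e^{W^{il}}\ (l\ne0),$$
and $\nu$ is moderate by Fact 1.

We use weights $w=\prod_{l\in A}G_l(a,z_l)$. Put $H_l=F_lG_l$, with $G_l=1$ outside $A$. The weighted density is $r=\nu\prod_lH_l$. Its marginal on $(a,z_j)$ is
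$$q_j=H_jM_j[H],\qquad M_j[H](a,b)=\int\nu(z_j=b,z_{-j})\prod_{l\ne j}H_l(a,z_l)\,dz_{-j}.$$

**Lemma 1.** *Let $H,H'$ be moderate and $\tau,\alpha,\beta\ge0$.*

*(a) If $H_l-H_l'\in\tau\mathbb B_\infty+\alpha\mathbb B_{\rm op}+\beta\mathbb B_1$ for all $l\ne j$, then $M_j[H]-M_j[H']\in C(\tau\mathbb B_\infty+\alpha\mathbb B_2+\beta\mathbb B_1)$.*

*(b) Entrywise multiplication by $M_j[H]$ maps $\mathcal O$ into $C\mathcal O$.*

*Proof.* (a) Replace one factor at a time. A change $E$ in factor $l$ contributes an average, over the remaining coordinates $y$, of
$$f_y(a)\int E(a,z_l)\,\nu(b,z_l,y)\,dz_l,\qquad |f_y|\le C.$$
For each $b$, this function of $a$ has $L^\infty$, $L^2$ and $L^1$ norms at most $C\|E\|_\infty$, $C\|E\|_{\rm op}$ and $C\|E\|_1$, respectively. The claim follows by linearity in $E$.

(b) $M_j[H]$ is an average of matrices $f(a)g(b)$ with $|f|,|g|\le C$. Multiplying by such a matrix scales rows and columns, so it increases $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ by at most a constant factor. ∎

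Let $J$ be an index set of size at most $2d+2$. A function on $[k]^J$ is *additive* if it equals $f_\emptyset+\sum_lf_l(z_l)$, with $f_\emptyset$ constant and $\int f_l=0$. The orthogonal projection $\Pi$ onto additive functions maps a function to the sum of its one-variable marginals minus $|J|-1$ times its mean. In particular, $\Pi$ is bounded on $L^\infty$.

**Lemma 2.** *Let $r:[k]^J\to[1/R,R]$ with $R\ge2$, and let $T_rf=\Pi(rf)$ for additive $f$. Constants below depend only on $R$ and $|J|$.*

*(a) The norm $\|f\|_\star=4R^2\|f\|_2+\max_l\|f_l\|_\infty$ is equivalent to $\|f\|_\infty$, and $\|f-R^{-1}T_rf\|_\star\le(1-R^{-2}/2)\|f\|_\star$.*

*(b) $T_r^{-1}$ has norm at most $C$ in $L^1$ and in $L^2$.*

*(c) Given probability densities $\pi_l$ with values in $[1/R,R]$, there are moderate $u_l$ such that $r\prod_lu_l(z_l)$ has marginals $\pi_l$.*

*Proof.* (a) $T_r$ is self-adjoint with spectrum in $[1/R,R]$, so $I-R^{-1}T_r$ contracts $L^2$ by the factor $1-R^{-2}$. The $l$-th component of $T_rf$ equals $r_lf_l$ up to a pointwise error $2R\|f\|_2$, where $r_l\in[1/R,R]$ is the marginal of $r$. Hence
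$$\|f-R^{-1}T_rf\|_\star\le(1-R^{-2})\|f\|_\star+2\|f\|_2\le(1-R^{-2}/2)\|f\|_\star .$$
The norms are equivalent because $\|f_l\|_\infty\le2\|f\|_\infty$ and $|f_\emptyset|\le\|f\|_2$.

(b) The $L^2$ bound follows from the spectrum. By (a), the Neumann series bounds $T_r^{-1}$ in $L^\infty$. The identity $\langle T_r^{-1}f,g\rangle=\langle f,T_r^{-1}\Pi g\rangle$ then gives the $L^1$ bound.

(c) Minimize the coercive function $\int(re^V-V\prod_l\pi_l)$ over additive $V$. At the minimum, $re^V$ has marginals $\pi_l$. Write $e^V=u_\emptyset\prod_lu_l$ with $\int u_l=1$. Total mass one forces $u_\emptyset\in[1/R,R]$. Also, $\pi_l/(u_\emptyset u_l)$ is an average of values of $r$, so $u_l$ is moderate. Absorb $u_\emptyset$ into one factor. ∎

If $r,r'$ are moderate and $\Delta=\ln(r'/r)$ is additive, then $r'-r=\tilde r\Delta$ for the moderate function $\tilde r=\int_0^1re^{u\Delta}du$. Thus
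$$\Delta=T_{\tilde r}^{-1}\Pi(r'-r).\tag{3}$$

Let $p$ now denote the density of coordinates $i$ and $A$. For weights $w_V$ indexed by a parameter $V$, we use two kinds of *residual* $\mathcal R(V)$. One is the matrix $1-q_l$ for a single $l\in A$. The other is $\Pi(1-pw_V)$, with $\Pi$ applied separately to each row $a$.

For the second kind, membership in $C\mathcal O$ means having the form $\sum_{l\in A}E_l(a,z_l)$ with every $E_l\in C\mathcal O$. Taking row means preserves $\mathcal O$. Hence, up to constants, this residual lies in $C\mathcal O$ exactly when all the $1-q_l$ do.

**Lemma 3.** *Let $\mathcal K\subseteq C\mathbb B_\infty$ be compact and convex with $0\in\mathcal K$. Let $\gamma>0$ and $\vartheta\in(0,1)$ be constants, and put $\mathcal V=V_0+\gamma(1-\vartheta)^{-1}\mathcal K$. Assume that $\|w_{V_0}\|_\infty\le C$ and $\mathcal R(V_0)\in\mathcal K+C\mathcal O$. Assume also that, whenever $S\in\vartheta^t\mathcal K$ and $V,V+\gamma S\in\mathcal V$,*
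$$S+\mathcal R(V+\gamma S)-\mathcal R(V)\in\vartheta^{t+1}\mathcal K,\qquad \|w_{V+\gamma S}-w_V\|_\infty\le C\vartheta^t .$$
*Then $O(m)$ samples and $O(\ln m)$ convex feasibility problems yield, w.h.p., a point $V\in\mathcal V$ with $\mathcal R(V)\in C'\mathcal O$.*

*Proof.* Let $v(a,z_A)$ be a fixed function with $|v|\le M$. On a fresh batch of size $\lceil m/(t+1)^2\rceil$, estimate the $(a,z_l)$-marginal of $pv$ by the empirical mean of $k^2v\,e_ae_{z_l}^\top$, where $e_a$ is a standard basis vector. Couple the batch with samples from the local version of $P'$. There are three errors.

- Replacing $P$ by $P'$ costs $CM\chi$ in $L^2$.
- By (T3), applied to $kv\,e_ae_{z_l}^\top$ with variance bound $CkM^2$, sampling costs $CM(t+1)^3\delta$ in $\|\cdot\|_{\rm op}$.
- By the Chernoff bound, mismatched samples cost $CM(t+1)^3\bar\varepsilon$ in $L^1$.

The total error therefore lies in $CM(t+1)^3\mathcal O$, except with probability $e^{-D(L+t)}$. These probabilities are summable in $t$.

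Estimate $\mathcal R(V_0)$ and choose $S_0\in\mathcal K$ within $C\mathcal O$ of the estimate. Then $\mathcal R(V_0)-S_0\in C\mathcal O$.

Given $S_t\in\vartheta^t\mathcal K$, put $V_{t+1}=V_t+\gamma S_t$, which lies in $\mathcal V$. Estimate the increment $\mathcal R(V_{t+1})-\mathcal R(V_t)$ using $v=w_{V_{t+1}}-w_{V_t}$. The estimate $\hat I_t$ has error in $\omega_t\mathcal O$, where $\omega_t=C(t+1)^3\vartheta^t$. Choose
$$S_{t+1}\in\vartheta^{t+1}\mathcal K\cap\big(S_t+\hat I_t+2\omega_t\mathcal O\big).$$
This set is nonempty by assumption. The step changes $\mathcal R(V_t)-S_t$ by an element of $3\omega_t\mathcal O$, and $\sum_t\omega_t\le C$. Stop when $\vartheta^t\le\delta$, at which point $S_t\in C\mathcal O$. ∎

**Lemma 4.** *With $O(m)$ samples and in polynomial time, one finds w.h.p. moderate $G_l$ such that $q_l-1\in C\mathcal O$ for all $l\in A$.*

*Proof.* Take $U=A\cup N(i)$ and put $B_1=B^{d+1}$, so that $p\in[1/B_1,B_1]$.

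*Step 1: updating one factor.* To update $G_l$, first rescale the rows of all other $G_{l'}$ to have mean one. Then $q_l=YG_l$, where $Y\in[1/B_1,B_1]$ does not depend on $G_l$. Apply Lemma 3 with
$$V=G_l,\quad \mathcal R=1-q_l,\quad V_0=\gamma=1/B_1,\quad \vartheta=1-B_1^{-2},\quad \mathcal K=\{0\le S\le1\}.$$
The hypotheses hold because $\mathcal R(V_0)\in\mathcal K$ and $S+\mathcal R(V+\gamma S)-\mathcal R(V)=S(1-Y/B_1)$. We obtain $G_l\in[1/B_1,2B_1]$ with $q_l-1\in C\mathcal O$.

Starting from $G=1$, sweep cyclically through $A$ a constant number of times, to be fixed in Step 4. All factors stay in $[1/(2B_1^2),2B_1^2]$, however many sweeps are made.

*Step 2: exact sweeps converge uniformly.* Define a shadow sequence that uses the same row rescalings but sets $q_l=1$ exactly. An exact update cancels row rescalings, so the shadow density on $(a,z_A)$ evolves by $r\leftarrow r/q_l$.

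Fix a row. After each update, the row has mass one and each weight factor has max-to-min ratio at most $B_1^2$. So $r$ is moderate, uniformly in time. Let $r^*$ be the scaling of this row with uniform marginals, given by Lemma 2(c). Since $\ln(r^*/r)$ is additive,
$$g:=\int\ln\frac{r^*}r=D_{\rm KL}(r^*\|r)\le C\Big\|\ln\frac{r^*}r\Big\|_2^2\le C\sum_l\|q_l-1\|_2^2,$$
where the last step uses (3) and Lemma 2(b).

After the first update, updating $l$ lowers $g$ by $\int(q_l-1-\ln q_l)\ge c\|q_l-1\|_2^2$. It changes every other marginal by at most $C\|q_l-1\|_2$ pointwise. Let $e_t$ be the sum of the norms $\|q_l-1\|_2$ over the updates of sweep $t\ge2$. At the end of that sweep, $\|q_l-1\|_\infty\le Ce_t$ for all $l$, and
$$g_t\le Ce_t^2\le C(g_{t-1}-g_t).$$
Thus $g_t$, $e_t$ and $\|q_l-1\|_\infty$ decay geometrically, uniformly over rows.

*Step 3: noisy sweeps follow exact sweeps.* Mark shadow quantities with a bar. We claim that, for every fixed number of updates and every $\tau>0$, there is a constant $C_\tau$, also depending on that number, such that
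$$H_l-\bar H_l\in\tau\mathbb B_\infty+C_\tau\mathcal O\quad\text{for all }l.$$
We use induction on the number of updates. For a fixed number, all factors are moderate, and row rescalings preserve the claim.

An update gives $H_l=(1+E)/M$ and $\bar H_l=1/\bar M$, where $M=M_l[H]$, $E\in C\mathcal O$ and $\|E\|_\infty\le C$. Therefore
$$H_l-\bar H_l=\frac EM+\frac{\bar M-M}{M\bar M}.$$
By Lemma 1(a), solidity and the induction hypothesis with a smaller $\tau$, the second term lies in $(\tau/2)\mathbb B_\infty+C_\tau\mathcal S$.

For the first term, choose a polynomial $\wp$ that approximates $1/x$ within $\tau/(2C)$ on a fixed interval $[1/C,C]$ containing the values of $M$. Repeated use of Lemma 1(b) gives $E\,\wp(M)\in C_\tau\mathcal O$. The remainder is at most $\tau/2$ pointwise, which proves the claim.

Now $q_l-\bar q_l=(H_l-\bar H_l)M+\bar H_l(M-\bar M)$. By Lemma 1 and Step 2, for each $\tau>0$ a constant number of sweeps gives
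$$q_l-1\in\tau\mathbb B_\infty+C_\tau\mathcal O\quad\text{for all }l\in A.\tag{4}$$

*Step 4: removing $\tau$.* Let $V_0=\sum_l\ln G_l$. For row-wise additive $V$, put $w_V=e^V$ and $\mathcal R(V)=\Pi(1-pe^V)$. By Step 1 there is a constant $R$, independent of $\tau$, such that $pe^V\in[1/R,R]$ whenever $\|V-V_0\|_\infty\le1$.

Put $\gamma=1/R$ and $\vartheta=1-R^{-2}/2$. Let $\mathcal K$ consist of the row-wise additive $S$ with $\max_a\|S(a,\cdot)\|_\star\le\tau_0$, where $\tau_0$ is small enough that $\gamma(1-\vartheta)^{-1}\mathcal K\subseteq\mathbb B_\infty$. In each row,
$$S+\mathcal R(V+\gamma S)-\mathcal R(V)=(I-\gamma T_{\tilde r})S,\qquad \tilde r=\int_0^1pe^{V+u\gamma S}du\in[1/R,R].$$
Lemma 2(a) gives the required contraction, and $\|w_{V+\gamma S}-w_V\|_\infty\le C\|S\|_\infty$. Choose $\tau$ in (4) so small that $\mathcal R(V_0)\in\mathcal K+C\mathcal O$. Lemma 3 then returns a bounded row-wise additive $V$ with $\mathcal R(V)\in C\mathcal O$. Its components give the required $G_l$.

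All the feasibility problems are semidefinite programs of size polynomial in $k$. The slack in Lemma 3 allows them to be solved to inverse-polynomial precision. ∎

## B TECHNICAL PROOFS IN SECTION 3

### B.1 Proof of Proposition 1

All constants in this proof are $e^{O(1+\lambda)}$.

*Step 1: the complexity of $\mathcal G$.* The class $\mathcal H$ lies in $\lambda$ times the convex hull of the at most $n2^k$ sign-valued functions of one coordinate. Each $g\in\mathcal G$ has the form $\exp(h-\ln F)$. On the relevant ranges, $\exp$ and $\ln$ are $e^{2\lambda}$-Lipschitz. Convex hulls do not change Rademacher averages. So (T1) gives, for any points $x_t$ and any $v\in\mathbb R^m$,
$$\mathbb E\sup_{g\in\mathcal G}\sum_t\sigma_tv_tg(x_t)\le C|v|\sqrt{k+L}.\tag{5}$$

*Step 2: the value of (1) is at most $C$.* First let the $x_t$ be drawn from $P'$, and take $w^*_t=1/p'(a_t\mid z_t)$. Let
$$\Phi=\{\phi:\ \|\phi\|_2\le1,\ \|\phi\|_\infty\le\delta/\bar\varepsilon\},\qquad Z=\sup_{\phi\in\Phi,\ g\in\mathcal G}\langle\phi,D_g^{w^*}\rangle .$$
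The support function of $\mathcal S$ is $\delta\|\phi\|_2+\bar\varepsilon\|\phi\|_\infty$. Hence $Z\le C\delta$ implies $D_g^{w^*}\in C\mathcal S$ for all $g$.

The quantity $\langle\phi,D_g^{w^*}\rangle$ is the empirical mean of $\phi(a_t)w_t^*g(x_t)$ minus its conditional expectation given $z_t$. Symmetrizing conditionally on the $z_t$ gives
$$\mathbb EZ\le\frac2m\,\mathbb E\sup_{\|\phi\|_2\le1,\ g}\ \sum_t\sigma_t\phi(a_t)w_t^*g(x_t).$$
Condition on the sample, and let $m_{\max}$ be the largest multiplicity among the $a_t$. For fixed $\phi$, the vector $v_t=\phi(a_t)w_t^*$ has $|v|\le B\sqrt{km_{\max}}$. The supremum over $g$ has mean bounded by (5). By bounded differences, it is sub-Gaussian with parameter $B|v|$.

Passing to a symmetric $1/2$-net of the unit ball, of size $e^{O(k)}$, loses a factor of two. Since $\mathbb Em_{\max}\le C(m/k+\ln k)$,
$$\mathbb EZ\le\frac Cm\sqrt{(m+k\ln k)(k+L)}\le C\sqrt{\frac{k+L}m}+\frac{Ck\sqrt L}m\le C\delta .$$
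The summands defining $Z$ have variance at most $C$ and size at most $C\delta/\bar\varepsilon$. As $L/m\le\bar\varepsilon$, (T2) gives $Z\le C\delta$ w.h.p.

In each row with $D_1^{w^*}(a)>1$, scale the weights down until equality holds. This changes $D_g(a)$ by at most $B|D_1^{w^*}(a)|$, so solidity keeps $D_g$ in $C\mathcal S$.

Finally, couple the sample from $Q$ with this sample from $P'$. W.h.p. at most $C\bar\varepsilon m$ points differ. Giving them weight zero preserves $D_1\le1$ and changes each $D_g$ by at most $C\bar\varepsilon$ in $L^1$. The value of (1) is therefore at most $C$.

*Step 3: the reweighted table.* Let $w$ solve (1), and put $q^\circ(a,b)=\frac1m\sum_tp(b\mid a,z_t)$. Then
$$q(a,b)=q^\circ(a,b)+D^w_{p(b\mid\cdot)}(a)+e(a,b),\qquad e(a,b)=\frac km\sum_t\mathbf 1\{a_t=a\}w_t\,(p'-p)(b\mid x_t).$$
Every column of the middle term lies in $C\mathcal S$, so the whole matrix does.

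Mismatched points contribute at most $C\bar\varepsilon$ to $e$ in $L^1$. By Cauchy–Schwarz and $D_1^w\le1$, the contribution of the matched points has squared $L^2$ norm at most
$$\frac{2B}m\sum_{t\text{ matched}}\|(p'-p)(\cdot\mid x_t)\|_2^2 .$$
With $f=dP'/dP$, we have $|p'-p|(b\mid x)\le2p(b\mid x)\,|f-\mathbb E_P[f\mid x]|$. Under $P'$, each summand is therefore bounded by $C$ and has mean at most $C\chi^2$. By the Chernoff bound, the display is at most $C(\chi^2+L/m)\le C\delta^2$ w.h.p. Thus $q-q^\circ\in C\mathcal S$.

*Step 4: non-edges.* If $W^{ij}=0$, then $q^\circ(a,b)=\frac1m\sum_tp(b\mid z_t)$. Let $p_j$ be the marginal density of coordinate $j$ under $P$. Hoeffding's inequality, the coupling and $\mathrm{TV}(P,P')\le\chi$ give $q^\circ-p_j\in C\mathcal S$.

The empirical density of a sample from $P'$ has expected $L^2$ error at most $\sqrt{k/m}$. Applying (T2) over $\Phi$ places this error in $C\mathcal S$ w.h.p. Also $\|p_j'-p_j\|_2\le C\chi$, mismatches cost $C\bar\varepsilon$ in $L^1$, and clipping reduces the error pointwise. So $\hat\pi-p_j\in C\mathcal S$, which proves (i).

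*Step 5: edges.* Fix rows $a,a'$ and let $\Delta=W^{ij}(a,\cdot)-W^{ij}(a',\cdot)$, which has mean zero. Differentiating the conditional density along the segment between the two rows gives
$$q^\circ(a,b)-q^\circ(a',b)=\int Y(b,b')\big(\Delta(b)-\Delta(b')\big)\,db'.$$
Here $Y$ is an average of products $\tilde p(b)\tilde p(b')$ of densities that are at least $1/B$. It is therefore symmetric and at least $B^{-2}$. Pairing with $\operatorname{sgn}\Delta$ yields
$$\|q^\circ(a,\cdot)-q^\circ(a',\cdot)\|_1\ge\frac1{2B^2}\iint\big(\Delta(b)-\Delta(b')\big)\big(\operatorname{sgn}\Delta(b)-\operatorname{sgn}\Delta(b')\big)=\frac{\|\Delta\|_1}{B^2}.$$
Average over $a$ and $a'$. The columns of $W^{ij}$ are centered, so Jensen's inequality and the triangle inequality give $2\|q^\circ-\hat\pi\|_1\ge\eta/B^2$. With Step 3, this proves (ii). ∎

### B.2 Proof of Proposition 2

Use the weights of Lemma 4. On a fresh batch, estimate $q_j$ within $C\mathcal O$ as in Lemma 3. Average the estimate over $a$, and clip it to a sufficiently wide interval $[1/C,C]$. This defines $\hat\pi_j$. Averaging over $a$ maps $\mathcal O$ into $\mathcal S$.

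*A comparison.* Let $A\subseteq J\subseteq U$, with $H_l=1$ outside $J$. Suppose that there are moderate probability densities $\pi_l$ with
$$q_l-\pi_l\in\alpha\mathbb B_{\rm op}+\beta\mathbb B_1\qquad(l\in J).$$
Write $\mathcal S'=\alpha\mathbb B_2+\beta\mathbb B_1$. By Lemma 2(c), there are moderate $u_l$ such that $\nu\prod_{l\in J}u_l(z_l)$ has marginals $\pi_l$. For $l\in J$ define
$$H_l^*(a,b)=u_l(b),\qquad H_l'(a,b)=u_l(b)\,q_l(a,b)/\pi_l(b),$$
and let both equal $1$ outside $J$. Let $r'$ and $q_l'$ be the density and marginals defined by $H'$.

We have $H'_l-H_l^*\in C(\alpha\mathbb B_{\rm op}+\beta\mathbb B_1)$. Lemma 1(a) therefore gives
$$M_l[H']-M_l[H^*]\in C\mathcal S'\qquad(l\in U).\tag{6}$$
For $l\in J$, $M_l[H^*]=\pi_l/u_l$, and so
$$q_l'-q_l=H_l'\big(M_l[H']-M_l[H^*]\big)\in C\mathcal S' .$$
Marginalize onto $J$ and apply (3) and Lemma 2(b) in each row. This yields
$$\Delta:=\sum_{l\in J}\ln(H_l'/H_l)\in C\mathcal S'.\tag{7}$$

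*Proof of (i).* Take $U=A\cup\{j\}$, $J=A$, $\pi_l=1$ and $\mathcal S'=C\mathcal S$. Since $|r-r'|\le C|\Delta|$, (7) gives $q_j-q_j'\in C\mathcal S$. Since $H_j'=1$, (6) gives $q'_j-M_j[H^*]\in C\mathcal S$. The function $M_j[H^*]$ is moderate and depends only on $b$. Hence $\hat\pi_j-M_j[H^*]\in C\mathcal S$ as well, and (i) follows.

*Proof of (ii).* Take $U=J=A\cup N(i)$, and put $\beta_0=\max_{j\in N(i)\setminus A}\|q_j-\hat\pi_j\|_1$. Let $\pi_l=1$ on $A$ and $\pi_j=\hat\pi_j/\int\hat\pi_j$ elsewhere. The total mass of $r$ is within $C(\delta+\bar\varepsilon)$ of one. The comparison therefore applies with $\alpha=C\delta$ and $\beta=C(\beta_0+\delta+\bar\varepsilon)$, and it gives $\|\Delta\|_1\le C\beta$.

Fix $j\in N(i)\setminus A$. Average $\Delta$ over all coordinates except $(a,z_j)$, and then center its rows and columns. The result is the centered version of $\ln(q_j/\pi_j)$, minus $W^{ij}$. Centering has $L^1$ operator norm at most $4$, so
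$$\eta\le\|W^{ij}\|_1\le4\|\Delta\|_1+4\|\ln(q_j/\pi_j)\|_1\le C(\beta_0+\delta+\bar\varepsilon).$$
This is (ii). ∎

### B.3 Proof of Proposition 3

Constants in this proof are polynomial in $K$. Put
$$\sigma=\sqrt{1+s},\qquad h(x)=\min\{x^2/\sigma,\,|x|\},\qquad \Gamma=h(s\eta).$$
Condition (2) and $\delta^2\ge(k\sqrt L+L)/m$ imply
$$s\bar\varepsilon\le C\kappa\Gamma,\qquad \frac{s\sqrt L}{k\sigma}\le C\kappa\Gamma,\qquad \sqrt L\le Cks.\tag{8}$$

*Step 1: Poisson counts.* Let $\mu_0=s\hat\pi(b)$. We have $f'(\mu)=\Pr[\mathrm{Poi}(\mu)>r]$ and $f''(\mu)=e^{-\mu}\mu^r/r!$. In particular, $\psi_{\mu_0}$ is $1$-Lipschitz.

By Stirling's formula, $f''\le C/\sigma$ everywhere, and $f''\ge c/\sigma$ for $\mu\ge0$ with $|\mu-\mu_0|\le\sqrt{1+\mu_0}/4$. Together with convexity and $0\le f'\le1$, this gives
$$c\,h(\mu-\mu_0)\le\mathbb E\psi_{\mu_0}(\mathrm{Poi}(\mu))\le C\,h(\mu-\mu_0).$$
For Poisson counts, $\mathbb ET$ is thus comparable to $\int h(s(q-\hat\pi))$.

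The function $h$ is within a factor of two of a convex even function. If $\|q-\hat\pi\|_1\ge\eta/K$, Jensen's inequality shows that the Poisson mean is at least $c_0\Gamma$, where $c_0=K^{-O(1)}$ does not depend on $\kappa$.

Since $\sqrt h$ is subadditive, $h(x+y)\le2h(x)+2|y|$. Also $\int h(se)\le h(s\|e\|_2)$ for every $e$. If $q-\hat\pi\in K\mathcal S$, the Poisson mean is therefore at most $C\,h(s\delta)+Cs\bar\varepsilon\le C\kappa\Gamma$.

*Step 2: the actual counts.* A cell count is a sum of independent Bernoulli variables with means $p_t\le\min\{1/2,K/k\}$ and total mean $\mu\le Ks$. Replace them one at a time by Poisson variables with the same means. Let $R$ be the sum of the other terms during one replacement.

The second differences of $y\mapsto\mathbb E\psi_{\mu_0}(R+y)$ lie between $0$ and $\max_x\Pr[R=x]$. The replacement thus changes the expectation by at most $\frac12p_t^2\max_x\Pr[R=x]$.

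Now $\operatorname{Var}R\ge(\mu-\frac12)/2$ and $|\mathbb Ee^{\mathrm iuR}|\le e^{-(1-\cos u)\operatorname{Var}R}$. Fourier inversion gives $\max_x\Pr[R=x]\le C/\sqrt{1+\mu}$. The total change per cell is at most
$$\frac{C\mu}{k\sqrt{1+\mu}}\le\frac{Cs}{k\sigma}\le C\kappa\Gamma .$$

*Step 3: fluctuations.* Changing one $\xi_t$ changes $T$ by at most $2/k^2$. If $s\ge1/K$, bounded differences gives, w.h.p.,
$$|T-\mathbb ET|\le C\sqrt{mL}/k^2\le Cs\sqrt L/(k\sigma).$$

If $s<1/K$, then $r=0$ and $f'(\mu_0)\le Ks$ in every cell. By Hoeffding's inequality, the linear part of $T$ deviates by at most $Cs\sqrt L/k$.

For the remaining part, let $Y=(N-1)_+$ for a cell count $N$. The bound $\Pr[N\ge x]\le\mu^x/x!$ gives $\mathbb EY^2e^Y\le Cs^2$. Hence $\ln\mathbb Ee^{u(Y-\mathbb EY)}\le Cu^2s^2$ for $|u|\le1$. By (T4), the average of the $Y$'s deviates by at most $C(s\sqrt L/k+L/k^2)$ w.h.p.

In both cases, (8) bounds the deviation by $C\kappa\Gamma$. Altering $K\bar\varepsilon m$ points moves $T$ by at most $Cs\bar\varepsilon\le C\kappa\Gamma$. For small enough $\kappa$, the threshold $c_0\Gamma/2$ separates the two cases. ∎

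## C TECHNICAL PROOFS IN SECTION 4

### C.1 Proofs of Theorems 1 and 2

Splitting the data into batches changes only the constants. For any fixed $\kappa$, either theorem's hypotheses imply (2) when $C$ is large. This is immediate for $\delta$ and $\varepsilon$. For the term $L/m$, use $L/m\le\delta^2$, $L/m\le\delta^4m/k^2$, and their geometric mean $L/m\le\delta^3\sqrt m/k$.

For Theorem 1, fix a pair. Couple each $y_t$ optimally with $y_t'\sim P'(\cdot\mid x_t)$, independently over $t$. Then
$$\Pr[y_t\ne y_t']=\mathbb E_{x\sim Q}\,\mathrm{TV}\big(Q(\cdot\mid x),P'(\cdot\mid x)\big)\le2\varepsilon,$$
so w.h.p. at most $C\bar\varepsilon m$ of them differ. Conditionally on all the $x_t$ and on $\hat\pi$, the thinned pairs $(a_t,y_t')$ are independent with expected counts $sq$. Each takes a given cell with probability at most $\min\{1/2,B/k\}$. By Propositions 1 and 3 with $K=e^{O(1+\lambda)}$, the pair is classified correctly w.h.p. A union bound over pairs finishes the proof.

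For Theorem 2, fix $i$, $A$ and $j$, and condition on $w$ and $\hat\pi_j$. Couple the test batch with samples from the version of $P'$ on these coordinates. W.h.p. at most $C\bar\varepsilon m$ points differ. The coupled counts have mean $sq'$, where $q'\le C$ and $\|q'-q_j\|_2\le C\chi$. By Propositions 2 and 3 and a union bound over $O(n^{d+2})$ choices, a set $A$ passes all its tests exactly when it contains $N(i)$. Each choice takes time polynomial in $m$. ∎

### C.2 Proof of Theorem 3

Put $\gamma=3\eta$. It suffices to prove each term of the bound separately.

*The clean terms.* We use the construction of Paninski (2008). Choose $N=\lfloor k/2\rfloor^2$ disjoint $2\times2$ blocks in $[k]^2$. They cover at least $4/9$ of the cells. On each block, put density $1\pm\gamma$ in a checkerboard pattern with an independent random sign. Put density $1$ elsewhere.

The log-density is a centered pattern with entries $0$ and $\pm\operatorname{artanh}\gamma$, plus an $O(\gamma^2)$ term. For small $c$, the model therefore has edge strength at least $\gamma/3=\eta$ and width at most $\lambda$. Place it on a random one of $\lfloor n/2\rfloor$ disjoint pairs, and make all other variables independent and uniform.

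For two sign vectors on the same pair, the $m$-sample likelihood ratios against the uniform law have inner product $(1+4\gamma^2k^{-2}\sum_x\sigma_x\sigma_x')^m$. For different pairs the inner product is $1$. The $\chi^2$-divergence of the mixture from the uniform law is thus at most
$$\frac{\exp\big(\min\{m\gamma^2,\ m^2\gamma^4/(2N)\}\big)-1}{\lfloor n/2\rfloor}.$$
Success with probability $0.9$ forces this to exceed $1$. Both terms in the minimum must then be at least $c\ln n$, which gives the first term of the theorem.

Since $\varepsilon\le\eta$, that term dominates the others up to a constant when $k$ is bounded. We may therefore assume that $k$ is large.

*Moment matching.* Put
$$s=\frac{200m}{k^2},\quad J=\lceil4\log_2k\rceil+20,\quad \ell=\max\Big\{\frac J{32s},\sqrt{\frac J{8s}}\Big\},\quad \Lambda=\frac{2J^2}\ell .$$
Suppose that $m\le ck^2\varepsilon/(\eta^2\ln k)$ or $m\le ck^2\varepsilon^2/(\eta^4\ln^3k)$, with $c$ small. Then
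$$\varepsilon_0:=2\Lambda\gamma^2\le\varepsilon/500 .$$
In particular, $\Lambda\gamma\le1/4$ and $\ell>\gamma$.

Let $R$ be a polynomial of degree less than $J$ with $|R|\le1$ on $[\gamma,\ell]$, and let $M$ be its maximum modulus on $[-\gamma,\ell]$. Markov's polynomial inequality gives $|R'|\le2J^2M/(\ell+\gamma)\le\Lambda M$ on that interval. Hence $M\le1+2\gamma\Lambda M$, so $M\le2$ and
$$\tfrac\gamma2\,|R(\gamma)-R(-\gamma)|\le\varepsilon_0 .$$
By the Hahn–Banach and Riesz theorems, the functional $R\mapsto\frac\gamma2(R(\gamma)-R(-\gamma))$ is represented by a signed measure on $[\gamma,\ell]$ of total variation at most $\varepsilon_0$. Dividing this measure by its variable $u$ gives a signed measure $\tau=\tau_+-\tau_-$ with
$$\int u^r\,d\tau=\frac{\gamma^r+(-\gamma)^r}2\quad(1\le r\le J),\qquad \int u\,d|\tau|\le\varepsilon_0,\qquad \int d|\tau|\le\frac{\varepsilon_0}\gamma\le1 .$$

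*The two priors.* Draw a pair $(V,U)$ independently for each cell of $[k]^2$.

- Under the null, $V=0$. The variable $U$ has law $\tau_+/2$, with the remaining mass at $0$.
- Under the alternative, $(V,U)=(\pm\gamma,0)$ with probability $1/4$ each. The value $(0,u)$ has mass $\tau_-(du)/2$, and the remaining mass is at $(0,0)$.

The first $J$ moments of $V+U$ agree under the two priors. Let $P\propto1+V$ and $Q\propto1+V+U$ on coordinates $1$ and $2$, with all other coordinates independent and uniform.

Since $U\ge0$, $Q$ is a Huber contamination of $P$ at rate at most $2\int U$. By Markov's inequality, this rate is at most $\varepsilon$ with probability at least $0.998$. Only two coordinates are affected, so then $W_1(P,Q)\le2\varepsilon$.

Under the null, $P$ has no edges. Under the alternative, $W^{12}$ is the centered version of $Y=\ln(1+V)$, and the width is $O(\gamma)\le\lambda$. The entries of $Y$ are i.i.d. with $\mathbb E|Y-\mathbb EY|\ge\gamma/2$. The row and column means of $Y-\mathbb EY$ have expected size $O(\gamma/\sqrt k)$. For large $k$, it follows that $\|W^{12}\|_1\ge\gamma/3=\eta$ with probability at least $0.99$.

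*Indistinguishability.* Observe independent counts $\mathrm{Poi}(s(1+V+U))$ in the cells. We claim that the two laws of one count are within $2^{-J/2}$ in total variation. We use $(J/8)^r/r!\le2^{-r}$ for $r>J$.

Suppose first that $\ell=\sqrt{J/(8s)}$. The likelihood ratios of $\mathrm{Poi}(s(1+u))$ and $\mathrm{Poi}(s(1+v))$ against $\mathrm{Poi}(s)$ have inner product $e^{suv}$. The squared $L^2$ distance between the two mixed likelihood ratios is thus at most
$$4\sum_{r>J}\frac{(s\ell^2)^r}{r!}\le4\cdot2^{-J},$$
which gives the claim.

Suppose instead that $\ell=J/(32s)$. Split off an independent $\mathrm{Poi}(s(1-\gamma))$ summand. The remaining Poisson means lie in $[0,2s\ell]$ and have $J$ matching moments. Expanding the Poisson probabilities in power series bounds the total variation by
$$\sum_{r>J}\frac{(4s\ell)^r}{r!}\le2^{-J}.$$

The two full tables are therefore within $k^22^{-J/2}\le2^{-10}$ in total variation. Their total count is Poisson with mean at least $100m$, so it is at least $m$ with probability at least $0.98$. Listing the points in random order and appending uniform coordinates yields i.i.d. samples from $Q$. The learner would thus distinguish the priors with error below $1/4$ under each, a contradiction. ∎

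### C.3 Proof of Corollary 1

For the Huber, total variation and Wasserstein models, apply Theorem 1 with $\chi=0$ and $\rho=0.1$, and Theorem 3 with radius $\varepsilon/2$.

For the KL model, let $f=dQ/dP$. Then $\mathbb E_P(\sqrt f-1)^2\le D_{\rm KL}(P\|Q)\le\varepsilon$. Let $\bar f$ be $f$ clipped to $[2/3,3/2]$. Both $(\bar f-1)^2$ and $|f-\bar f|$ are at most $C(\sqrt f-1)^2$. For small $\varepsilon$, taking $P'\propto\bar fP$ shows that $Q$ is a $(C\varepsilon,C\sqrt\varepsilon)$-perturbation, so Theorem 1 applies when $\varepsilon\le c\eta^2$. Conversely, Huber contamination at rate $\varepsilon/2$ has $D_{\rm KL}(P\|Q)\le-\ln(1-\varepsilon/2)\le\varepsilon$, so Theorem 3 applies.

For impossibility, let $P_0$ be uniform and let $P_1$ be one checkerboard model from Section C.2. Since $P_1\ge(1-3\eta)P_0$, the law $P_1$ is a Huber contamination of $P_0$ at rate $3\eta$, and $W_1(P_0,P_1)\le6\eta$. Thus $Q=P_1$ is admissible for both graphs in the first three models. Also $D_{\rm KL}(P_1\|P_0)\le9\eta^2$, so $Q=P_0$ is admissible for both graphs in the KL model. ∎
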